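# How Good Is the Best Stock Screen? Sharp Sharpe Ratio Bounds under Minimum Variance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In the architecture of Caner, Capponi, Sun and Tan (2026), screening agents pass a list of stocks to an optimizer. With minimum variance weights, the list is the only channel through which expected returns reach the portfolio. We determine how much of the maximum Sharpe ratio can pass through this channel. Let $D$ be the largest stock volatility divided by the volatility of the long-only tangency portfolio. For every covariance matrix and any number of stocks, some list attains the fraction $\rho$ of the long-only maximum Sharpe ratio, where $\rho^{-2}=1+\frac12\log(D/\rho)$. This constant is exact for every $D$, and a simple algorithm finds the list. No weighting rule that ignores means and stock labels lowers $\rho^{-2}$ by more than $1/4$, while equal weights guarantee only order $1/D$. If $m$ agents keep separate lists, the worst-case squared fraction is asymptotic to $\tanh(\lambda)/\lambda$ with $\lambda=\log D/(2m)$, uniformly in $m$. The proofs write an arbitrary long-only portfolio as a mixture of minimum variance portfolios on nested lists.

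> *"The process of selecting a portfolio may be divided into two stages."*
>
> Harry Markowitz, "Portfolio Selection," *Journal of Finance*, 1952.

## 1 Introduction

Many investment processes give the choice of stocks and the choice of weights to different decision makers. Caner, Capponi, Sun and Tan (2026), henceforth CCST, build an agentic AI system on this division. A fundamentals agent and a sentiment agent issue signals, a consensus rule merges them into one list, and a quantitative method weights the list. Their best medium-term portfolio uses global minimum variance (GMV) weights. Their consistency theorem also concerns GMV weights. It states that the estimated squared Sharpe ratio of a sensibly screened portfolio approaches that of an optimal list $\mathcal S^*$.

That theorem says nothing about the size of its target, so we ask how good the optimal list is. There is reason for doubt. The GMV optimizer never sees expected returns, and it may put all the capital in the least attractive stock on the list. The screener is like an editor who may cut but may not rewrite. Even with perfect knowledge of expected returns, it can only choose among finitely many portfolios fixed by the covariance matrix.

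We show that cutting is enough, up to a small factor that we compute exactly. Suppose, for example, that no stock has volatility above 60% and that the long-only tangency portfolio has volatility 15%. Then some GMV-weighted list earns at least 73% of that portfolio's Sharpe ratio, whatever the correlations and the number of stocks. If the volatility ratio is 100 rather than 4, the guarantee is still 52%.

We also answer three design questions about this architecture. First, GMV weighting is essentially the best choice for an optimizer that ignores means. Second, consensus has a cost: $m$ separately weighted lists can guarantee about $m$ times the squared Sharpe ratio of one merged list. Third, keeping the distinction between buy and sell signals extends the guarantee to the long-short maximum Sharpe ratio, and pooling the signals can destroy it.

Section 2 gives the framework and the related work. Section 3 presents the algorithm and the results, and Section 4 concludes. Appendix A contains the formal statements and all proofs.

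## 2 Screening Framework

### 2.1 Lists and Weights

A *market* is a universe $\mathcal U=\{1,\dots,p\}$ with mean excess returns $\mu$ and a positive definite covariance matrix $\Sigma$. For portfolios $x,z\in\mathbb R^p$, write
$$\langle x,z\rangle=x'\Sigma z,\qquad \sigma(x)=\langle x,x\rangle^{1/2},\qquad SR(x)=\frac{\mu'x}{\sigma(x)}.$$
A *list* is a nonempty set $S\subseteq\mathcal U$. Its GMV portfolio is
$$h_S=\frac{\Sigma_S^{-1}1_S}{1_S'\Sigma_S^{-1}1_S},$$
extended by zero outside $S$, where $\Sigma_S$ is the covariance matrix of the listed stocks. When optimality is judged by the Sharpe ratio, the target of CCST is $\max_S SR(h_S)$.

Let $\Delta_S$ be the set of nonnegative portfolios supported in $S$ whose weights sum to one. The long-only GMV portfolio $g_S$ minimizes $\sigma$ over $\Delta_S$. Our benchmark is the long-only tangency portfolio $w^*$, which maximizes $SR$ over $\Delta_{\mathcal U}$. Put
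$$\theta_+=SR(w^*),\qquad \bar\sigma=\max_i\Sigma_{ii}^{1/2},\qquad D=\frac{\bar\sigma}{\sigma(w^*)},\qquad R=\frac{\bar\sigma}{\sigma(g_{\mathcal U})}.$$
We call $D$ the *diversification* of the market. Note that $1\le D\le R$.

### 2.2 Screening and Rounding: Related Work

The theory of two-stage portfolios is mainly about estimation. Uematsu and Tanaka (2026) screen for the support of a sparse mean-variance portfolio and then estimate mean-variance weights on it. Their second stage uses expected returns, so the loss studied here does not arise. Chen, He and Chen (2026) develop a screen based on high-frequency data. Lassance, Vanderveken and Vrins (2025) choose the number of assets under parameter uncertainty. Clarke, de Silva and Thorley (2002) measure the loss between forecasts and holdings by a correlation, the transfer coefficient. In their language, we find the worst-case transfer coefficient of the best screen.

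On the structural side, Gunther, Kercheval and Sowunmi (2026) study the support of $g_S$ in factor models. Hutinet and Pascoe (2024) study optimal long-only portfolios on subsets, including nested ones, for general kernels. We know of no earlier lower bound on $\max_S SR(h_S)/\theta_+$ for general $\Sigma$ beyond the bound $1/D$ that one stock provides.

When $\Sigma=I$, GMV weights are equal weights, and the one-list problem is to round a nonnegative vector to a 0–1 vector. A logarithmic loss is known in that case. Lev (2015, Lemma 2) shows that if the nonzero entries are within a factor $K$ of each other, some 0–1 vector has cosine at least $(1+\log K)^{-1/2}$ with the given vector. He uses the profile $1/\sqrt i$ to show that a logarithm is needed. See also Bollobás and Nikiforov (2004) and Bilu and Linial (2006). Transferring such bounds to another $\Sigma$ by equivalence of norms costs the square root of the condition number, and it still concerns equal weights. Theorem A.3 shows that equal weights really can suffer a polynomial loss. Our contribution is that GMV weights keep the loss logarithmic for every $\Sigma$, with exact constants.

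Several of our tools have precedents. Buyarov and Rakhmanov (1999) represent a logarithmic equilibrium measure in an external field as an integral of equilibrium measures of nested sets. Lemma A.2 is a finite analogue, proved by the subtraction argument behind Carathéodory's theorem. Randomly shifted geometric grids are standard in algorithm design; see Kao, Reif and Tate (1996). The entrywise control of covariance error follows Fan, Zhang and Yu (2012).

### 2.3 Economic Mechanism Behind the Bound

With $\Sigma=I$, a long-only portfolio can be cut into equally weighted layers:
$$\left(\tfrac12,\tfrac13,\tfrac16\right)=\tfrac12\left(\tfrac13,\tfrac13,\tfrac13\right)+\tfrac13\left(\tfrac12,\tfrac12,0\right)+\tfrac16(1,0,0).$$
For any $\Sigma$, the same can be done with GMV portfolios of nested lists as the layers.

A mixture can beat its best layer only through diversification across layers. But a GMV portfolio has the same covariance with every fully invested portfolio on its list. Two nested layers with variances $v$ and $v'$ therefore have covariance $\min(v,v')$, like a Brownian motion observed at two times. Layers never hedge each other, and layers of similar volatility are highly correlated. Only about $\log D$ volatility scales matter, so the mixture gains at most a factor of order $\sqrt{\log D}$.

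## 3 Stock Screening and Sharpe Ratios

### 3.1 Algorithm

A *weighting rule* assigns to each list $S$ a portfolio $u_S$ supported in $S$ with $1'u_S=1$. The main examples are $u=h$ and $u=g$. Given a long-only portfolio $w$, the screener proceeds as follows.

1. Set $x^{(1)}=w$ and $k=1$.
2. Let $S_k$ be the support of $x^{(k)}$, and compute $u_{S_k}$.
3. Let $a_k$ be the largest number for which $x^{(k+1)}=x^{(k)}-a_ku_{S_k}$ is nonnegative.
4. If $x^{(k+1)}\ne0$, increase $k$ by one and return to step 2. Otherwise report the list among $S_1,\dots,S_k$ with the highest Sharpe ratio.

At most $p$ lists are examined. They are nested, so each is a sensible screening, in the sense of CCST, relative to any other.

### 3.2 Sharpe Ratio of the Best List

For $D\ge1$, let $\rho(D)\in(0,1]$ solve
$$\rho^{-2}=1+\tfrac12\log(D/\rho).\tag{3.1}$$
For $L\ge0$, put $N_1(L)=1$ and
$$N_p(L)=1+(p-1)\tanh\frac{L}{2(p-1)},\qquad p\ge2.\tag{3.2}$$
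Theorem A.1 applies the algorithm to $w^*$ and obtains
$$\max_S SR(h_S)\ \ge\ \max_S SR(g_S)\ \ge\ \theta_+\max\left\{\rho(D),\ N_p(\log R)^{-1/2}\right\}.$$
The first constant is best possible for each $D$. The second is attained for each $p\ge2$ and $R>1$.

### 3.3 Several Lists versus One Consensus List

Intersection, union and majority vote all produce one list. Under GMV weights, no such rule can guarantee more than $\rho(D)$, however many agents take part.

Suppose instead that each of $m$ agents runs its own GMV portfolio with a share of the capital. Let $\rho_m(D)$ be the fraction of $\theta_+$ that the best lists and shares guarantee. Theorem A.2 shows that, for every $\lambda>0$,
$$\rho_m(D)^2\ \ge\ \frac{\tanh\lambda}{\lambda}\left(1-2De^{-2m\lambda}\right).\tag{3.3}$$
The shares that achieve this bound depend only on $m$ and $\lambda$, so the lists still carry all the information about individual stocks. The theorem also gives the sharp asymptotics
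$$\rho_m(D)^2=(1+o(1))\,\frac{2m}{\log D}\tanh\frac{\log D}{2m}\qquad(D\to\infty),\tag{3.4}$$
uniformly in $m$. For fixed $m$, this is asymptotic to $m\rho(D)^2$. The loss vanishes if and only if $m/\log D\to\infty$.

| $D$ | $m=1$ | $m=2$ | $m=3$ | $m=5$ |
|---|---|---|---|---|
| 4 | 0.73 | 0.81 (1.10) | 0.88 (0.80) | 0.93 (0.55) |
| 10 | 0.65 | 0.76 (1.35) | 0.85 (1.00) | 0.92 (0.65) |
| 100 | 0.52 | 0.67 (1.95) | 0.77 (1.35) | 0.88 (0.87) |

*Table 1: Guaranteed fraction of $\theta_+$, rounded down. The column $m=1$ is the sharp constant (3.1). The others are lower bounds from (3.3), with $\lambda$ in parentheses.*

### 3.4 Can Other Weights Help?

Call a weighting rule *anonymous* if it depends only on $S$ and $\Sigma$, and relabeling the stocks only relabels the weights. GMV, equal weights, inverse volatility and risk parity are all anonymous.

Theorem A.3 shows that every anonymous rule loses a factor of at least $\rho(D)^{-2}-1/4$ in squared Sharpe ratio in some market with diversification at most $D$. GMV never loses more than $\rho(D)^{-2}$. The choice of rule matters: with equal weights, the worst-case factor is of order $D^2$.

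### 3.5 Should Buy and Sell Signals Be Pooled?

CCST put buy and sell signals on the same list and leave the signs to the optimizer. An alternative is to treat each sell signal as a short position before minimizing variance. For signals $\varepsilon\in\{-1,0,1\}^p$ with support $S\neq\emptyset$, this gives
$$h_\varepsilon=\frac{\Sigma_S^{-1}\varepsilon_S}{\varepsilon_S'\Sigma_S^{-1}\varepsilon_S}.$$
Let $\theta=(\mu'\Sigma^{-1}\mu)^{1/2}$ be the unconstrained maximum Sharpe ratio. Let $D_\pm=\bar\sigma\|\Sigma^{-1}\mu\|_1/\theta$, which is $\bar\sigma$ divided by the volatility of the optimal portfolio at unit gross exposure.

By Corollary A.1, some signed list always earns $\rho(D_\pm)\theta$. With pooled signals and GMV weights, the best list may earn only $2\theta/D_\pm$. Pooling may protect against mistaken signs, which is the motive of CCST, but it can be costly when the signs are right.

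### 3.6 Estimated Weights

Corollary A.2 lets the optimizer compute long-only GMV weights from any positive semidefinite estimate $\hat\Sigma$, even a singular one. If the largest entrywise error is $\delta$, the guarantee $\rho(D)$ is multiplied by $1-\delta/\sigma^2(w^*)$. No sparsity, factor structure or consistent precision matrix is needed.

## 4 Conclusion

A list of stocks, weighted with no knowledge of expected returns, can retain the fraction $\rho(D)\sim(2/\log D)^{1/2}$ of the long-only maximum Sharpe ratio in every market. This gives an economic justification for the target in CCST and for the use of GMV weights. The worst-case analysis also favors keeping signs and keeping the agents' lists separate.

These results describe what an informed screener can achieve. They do not show that any particular language model finds such a list. For $m\ge2$, the constant is determined asymptotically, and its exact value at finite $D$ remains open.

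## Appendix

## A Proofs

The following assumption is maintained throughout.

**Assumption A.1.** $\Sigma$ is positive definite, and $\mu_i>0$ for some $i$.

Under this assumption $\theta_+>0$. The portfolio $w^*$ is unique, since it is proportional to the minimizer of $\sigma^2$ over $\{x\ge0:\mu'x=1\}$. We first record three standard first-order conditions.

**Lemma A.1.**

*(i) If $x$ is supported in $S$ and $1'x=1$, then $\langle h_S,x\rangle=\sigma^2(h_S)$.*

*(ii) If $x\in\Delta_S$, then $\langle g_S,x\rangle\ge\sigma^2(g_S)$. Moreover, $g_S=h_T$, where $T$ is the support of $g_S$.*

*(iii) If $x\neq0$ is supported in the support of $w^*$, then*
$$SR(x)=\theta_+\frac{\langle x,w^*\rangle}{\sigma(x)\sigma(w^*)}.$$

**Proof of Lemma A.1.** On $S$, every coordinate of $\Sigma h_S$ equals $(1_S'\Sigma_S^{-1}1_S)^{-1}=\sigma^2(h_S)$. This gives (i).

For (ii), the right derivative of $\sigma^2(g_S+t(x-g_S))$ at $t=0$ is nonnegative. This argument also applies to any minimizer for a positive semidefinite matrix. The sign constraints are slack on $T$, so $g_S$ is a local minimizer of variance among fully invested portfolios on $T$. By strict convexity it equals $h_T$.

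For (iii), $w^*+tx$ is nonnegative for small $|t|$, and $SR$ is invariant under positive scaling. The derivative of $SR(w^*+tx)$ therefore vanishes at $t=0$. This says $\mu'x=\theta_+\langle x,w^*\rangle/\sigma(w^*)$. **Q.E.D.**

The next lemma is the layer decomposition.

**Lemma A.2.** *For any weighting rule $u$ and any $w\in\Delta_{\mathcal U}$, the algorithm stops after $K\le p$ rounds, with $\operatorname{supp}w=S_1\supsetneq\dots\supsetneq S_K$ and*
$$w=\sum_{k=1}^Ka_ku_{S_k},\qquad a_k>0,\qquad\sum_{k=1}^Ka_k=1.\tag{A.1}$$
*Put $v_k=\sigma^2(u_{S_k})$. If $u=h$ or $u=g$, then $0<v_1\le\dots\le v_K\le\bar\sigma^2$ and*
$$\langle u_{S_j},u_{S_k}\rangle\ge\min(v_j,v_k),\tag{A.2}$$
*with equality when $u=h$.*

**Proof of Lemma A.2.** The weights of $u_{S_k}$ sum to one, so at least one is positive. Hence
$$a_k=\min\left\{x^{(k)}_i/(u_{S_k})_i:\ (u_{S_k})_i>0\right\}$$
is finite and positive. The vector $x^{(k+1)}$ vanishes outside $S_k$ and at a minimizing index. The supports thus shrink strictly until the remainder is zero. This gives the expansion in (A.1), and summing its coordinates gives $\sum_k a_k=1$.

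A minimum variance can only rise when the list shrinks, and it is at most the variance of any listed stock. This orders and bounds the $v_k$. For $j\le k$, apply Lemma A.1(i) or (ii) with $S=S_j$ and $x=u_{S_k}$ to get (A.2). **Q.E.D.**

We need some properties of the two constants. For $d\ge1$, put
$$\psi_d(r)=r^2\left(1+\tfrac12\log(d/r)\right),\qquad 0<r\le1.$$
The function $\psi_d(r)/r$ is positive, with derivative $\frac12+\frac12\log(d/r)>0$. Also $\psi_d(0+)=0$ and $\psi_d(1)\ge1$. So $\psi_d(r)=1$ has a unique root, which is $\rho(d)$. With $L=\log(D/\rho(D))$,
$$\rho(D)^{-2}=1+L/2,\qquad D=e^L(1+L/2)^{-1/2}.\tag{A.3}$$
The last expression is strictly increasing in $L\ge0$, and $L\sim\log D$ as $D\to\infty$.

Write $\varphi(\lambda)=\tanh(\lambda)/\lambda$, a decreasing function of $\lambda>0$. Then $N_l(L)$ is nondecreasing in $l$, is at most $l$, and tends to $1+L/2$ as $l\to\infty$. If $0=s_0<s_1\le\dots\le s_l$ and $s_l/s_1\le e^L$, concavity and monotonicity of $\tanh$ on $[0,\infty)$ give
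$$\sum_{k=1}^l\frac{s_k-s_{k-1}}{s_k+s_{k-1}}=1+\sum_{k=2}^l\tanh\left(\tfrac12\log\frac{s_k}{s_{k-1}}\right)\le N_l(L).\tag{A.4}$$
Equality holds when $s_1,\dots,s_l$ is geometric and $s_l/s_1=e^L$.

The following lemma is the main inequality. It allows an error $\delta$, which will cover estimated weights.

**Lemma A.3.** *Let $w=\sum_ka_ku_k\neq0$ be a convex combination of portfolios with variances $v_k\in(0,\bar\sigma^2]$. Suppose that, for some $\delta\ge0$,*
$$\langle u_j,u_k\rangle\ge\min(v_j,v_k)-2\delta\qquad\text{for all }j,k.$$
*Then, with $d=\bar\sigma/\sigma(w)$,*
$$r:=\max_k\frac{\langle u_k,w\rangle}{\sigma(u_k)\sigma(w)}\ \ge\ \rho(d)\left(1-\frac{\delta}{\sigma^2(w)}\right).$$

**Proof of Lemma A.3.** Rescale $\Sigma$ and $\delta$ so that $\bar\sigma=1$. Then $\sigma(w)\le1$ by the triangle inequality. Put $\gamma=r\sigma(w)\le 1$. We have
$$\sigma^2(w)=\sum_ka_k\langle u_k,w\rangle\le\gamma\sum_ka_k\sqrt{v_k},\tag{A.5}$$
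and in particular $\gamma>0$.

*Step 1.* Let $M(t)=\sum_ka_k\min(t,v_k)$. By hypothesis,
$$M(v_k)\le\langle u_k,w\rangle+2\delta\le\gamma\sqrt{v_k}+2\delta.$$
The function $M$ vanishes at zero, is linear between consecutive points of $\{0,v_1,v_2,\dots\}$, and is constant after the largest one. The function $\gamma\sqrt t+2\delta$ is concave and increasing, so it dominates $M$ everywhere. Since also $M(t)\le t$,
$$M(t)\le\min\{t,\ \gamma\sqrt t+2\delta\},\qquad t\ge0.\tag{A.6}$$

*Step 2.* For $0<v\le1$, direct integration gives
$$\sqrt v=\frac v2+\int_0^1\frac{\min(t,v)}{4t^{3/2}}\,dt.$$
Average this identity over $k$ and use (A.6):
$$\begin{aligned}\sum_ka_k\sqrt{v_k}&=\frac{M(1)}2+\int_0^1\frac{M(t)}{4t^{3/2}}\,dt\\
&\le\frac{\gamma+2\delta}2+\int_0^{\gamma^2}\frac{dt}{4\sqrt t}+\int_{\gamma^2}^1\frac{\gamma\sqrt t+2\delta}{4t^{3/2}}\,dt\\
&=\gamma\left(1+\tfrac12\log\tfrac1\gamma\right)+\frac\delta\gamma.\end{aligned}$$

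*Step 3.* Substitute this into (A.5) and divide by $\sigma^2(w)$. Since $1/\gamma=d/r$, we get $\psi_d(r)\ge1-\delta/\sigma^2(w)$. If $r\ge\rho(d)$, the claim is immediate. Otherwise monotonicity gives $\psi_d(r)/r\le1/\rho(d)$, so $r\ge\rho(d)\psi_d(r)$, and the claim follows. **Q.E.D.**

We now construct the extremal markets. For $p\ge2$ and $L>0$, the *Brownian market* $B(p,L)$ is defined by
$$s_k=e^{-L(p-k)/(p-1)},\qquad\Sigma_{jk}=\min(s_j^2,s_k^2),\qquad\mu_k=s_k,\qquad 1\le j,k\le p.$$

**Lemma A.4.** *In $B(p,L)$:*

*(i) For every list $S$, both $h_S$ and $g_S$ invest everything in stock $\min S$, and their Sharpe ratio is one.*

*(ii) Every nonzero portfolio of at most $m$ stocks has squared Sharpe ratio at most $N_m(L)$.*

*(iii) $\theta_+^2=N_p(L)$, $R=e^L$ and $D=e^LN_p(L)^{-1/2}$.*

**Proof of Lemma A.4.** Put $s_0=0$. The return of stock $k$ is the sum of the first $k$ of $p$ uncorrelated increments. Increment $j$ has mean $s_j-s_{j-1}$ and variance $s_j^2-s_{j-1}^2>0$. A portfolio $x$ has exposure $c_j=\sum_{k\ge j}x_k$ to increment $j$.

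A fully invested portfolio on $S$ has $c_j=1$ for $j\le\min S$. Its variance is smallest when all other exposures vanish, which proves (i).

For uncorrelated assets, the maximum squared Sharpe ratio is the sum of their squared Sharpe ratios. Apply this to the increments between successive stocks held. The sum is the left side of (A.4) for the corresponding subsequence of $(s_k)$, which proves (ii).

With all $p$ stocks, the sum equals $N_p(L)$. It is attained by the exposures $c_j=1/(s_j+s_{j-1})$. These are positive and decreasing, so the portfolio is long-only. Its total weight is $c_1=e^L$ and its variance is $N_p(L)$. Hence $\sigma(w^*)=e^{-L}N_p(L)^{1/2}$. Finally, $\bar\sigma=1$ and $\sigma(g_{\mathcal U})=e^{-L}$, which proves (iii). **Q.E.D.**

**Theorem A.1.** *In every market,*
$$\max_SSR(h_S)\ge\max_SSR(g_S)\ge\theta_+\max\left\{\rho(D),\ N_p(\log R)^{-1/2}\right\}.$$
*For each $D\ge1$, the infimum of $\max_SSR(h_S)/\theta_+$ over markets with diversification at most $D$ equals $\rho(D)$. For each $p\ge2$ and $R>1$, its minimum over markets with these values of $p$ and $R$ equals $N_p(\log R)^{-1/2}$. Both statements also hold with $g$ in place of $h$.*

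**Remarks.** 1. Since $N_p\le p$, the best list earns at least $\theta_+/\sqrt p$, however close $\Sigma$ is to singular.

2. If $\Sigma$ has condition number $\kappa$, then $R^2\le\kappa p$. The fraction retained is then at least $(1+\frac14\log(\kappa p))^{-1/2}$.

3. If all covariances are at least $c\bar\sigma^2$ for some $c>0$, as with a strong market factor, then $R^2\le1/c$. The fraction retained is then at least $(1+\frac14\log(1/c))^{-1/2}$ for every $p$.

**Proof of Theorem A.1.** The first inequality follows from Lemma A.1(ii). Apply Lemma A.2 with $u=g$ and $w=w^*$, and put $G=\max_kSR(g_{S_k})$.

*Step 1.* All layers are supported in the support of $w^*$. Lemma A.3 with $\delta=0$ and Lemma A.1(iii) give $G\ge\rho(D)\theta_+$. The same argument applies when the algorithm is run with $u=h$.

*Step 2.* Put $s_k=\sqrt{v_k}$, $s_0=0$ and $A_k=\sum_{l\ge k}a_l$. By (A.2),
$$\sigma^2(w^*)\ge\sum_{j,k}a_ja_k\min(s_j^2,s_k^2)=\sum_kA_k^2(s_k^2-s_{k-1}^2).$$
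We have $s_K/s_1\le R$ and $K\le p$. The Cauchy–Schwarz inequality and (A.4) give
$$\mu'w^*\le G\sum_ka_ks_k=G\sum_kA_k(s_k-s_{k-1})\le G\,\sigma(w^*)\,N_p(\log R)^{1/2}.$$
This is the second lower bound.

*Step 3.* By Lemma A.4, the ratio in $B(p,\log R)$ equals $N_p(\log R)^{-1/2}$ for both rules.

The function $\rho$ is decreasing by (A.3), so the infimum over markets with diversification at most $D$ is at least $\rho(D)$. For $D=1$, a one-stock market gives equality. For $D>1$, take $L$ as in (A.3) and $0<L'<L$. As $p\to\infty$, the diversification of $B(p,L')$ tends to $e^{L'}(1+L'/2)^{-1/2}<D$, and its ratio tends to $(1+L'/2)^{-1/2}$. Letting $L'\uparrow L$ completes the proof. **Q.E.D.**

We turn to several lists. Define
$$\rho_m(D)=\inf\ \sup\ \frac{SR\big(\sum_{j=1}^m\pi_jh_{T_j}\big)}{\theta_+}.$$
The infimum is over markets with diversification at most $D$. The supremum is over lists $T_j$ and real numbers $\pi_j$ for which the sum is nonzero.

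**Theorem A.2.**

*(i) Let $\lambda>0$ and $q=e^{2\lambda}$ satisfy $2Dq^{-m}<1$. Set $\pi_j=(1-q^{-1})q^{1-j}$ for $j<m$, and $\pi_m=q^{1-m}$. Every market with diversification at most $D$ has lists $T_1\supseteq\dots\supseteq T_m$ such that*
$$SR\Big(\sum_{j=1}^m\pi_jh_{T_j}\Big)\ge\theta_+\left[\varphi(\lambda)(1-2Dq^{-m})\right]^{1/2}.$$

*(ii) With $L$ as in (A.3), $\rho_m(D)^2\le N_m(L)/(1+L/2)$.*

*(iii) As $D\to\infty$,*
$$\sup_{m\ge1}\left|\frac{\rho_m(D)^2}{\varphi\big(\log D/(2m)\big)}-1\right|\to0.$$

**Remark.** The lower bound uses nested lists and fixed positive shares. The upper bound allows arbitrary lists and arbitrary shares, even negative ones. Asymptotically, this extra freedom does not improve the guarantee.

**Proof of Theorem A.2.** Rescale so that $\bar\sigma=1$, and apply Lemma A.2 with $u=h$ and $w=w^*$.

*Step 1.* We pass from portfolios to functions. Equality in (A.2) says that the portfolios $h_{S_k}$ have the same inner products as the indicators $\mathbf 1_{(0,v_k)}$ in $L^2(0,1)$. The portfolio $w^*$ corresponds to
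$$F=\sum_ka_k\mathbf 1_{(0,v_k)},\qquad0\le F\le1,\qquad\int_0^1F^2=\sigma^2(w^*).$$
For $0<\tau\le1$, let $k(\tau)$ be the largest $k$ with $\sum_{l\ge k}a_l\ge\tau$. Since the $v_k$ are nondecreasing, $\{F\ge\tau\}=(0,v_{k(\tau)})$. So the indicator of this level set corresponds to the single portfolio $h_{S_{k(\tau)}}$.

*Step 2.* We round $F$ at random. Let $\xi$ be uniform on $(0,1]$, and put
$$\tau_j=q^{\xi-j},\qquad y_j=\frac{2q}{1+q}\,\tau_j,\qquad j\ge0.$$
Each $f\in(0,1]$ lies in exactly one interval $[\tau_j,\tau_{j-1})$ with $j\ge1$. Set $Q(f)=y_j$ on that interval, and $Q(0)=0$.

For fixed $f>0$, we have $\tau_j/f=q^{-V}$, where $V$ is the fractional part of $\log_qf-\xi$ and is uniform on $[0,1)$. Hence
$$\frac{E\,Q(f)}f=\frac{2q}{1+q}\cdot\frac{1-q^{-1}}{\log q}=\varphi(\lambda),\qquad\frac{E\,Q(f)^2}{f^2}=\frac{4q^2}{(1+q)^2}\cdot\frac{1-q^{-2}}{2\log q}=\varphi(\lambda).$$
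In the same way, $E\,y_{m+1}=\varphi(\lambda)q^{-m}$.

Keep only $m$ levels by setting $Q_m(f)=Q(f)\mathbf 1\{f\ge\tau_m\}$. When $f<\tau_m$, we have $Q(f)\le y_{m+1}$. So for all $f\in[0,1]$,
$$2fQ_m(f)-Q_m(f)^2\ge2fQ(f)-Q(f)^2-2fy_{m+1}.$$
Taking expectations gives
$$E\left[2fQ_m(f)-Q_m(f)^2\right]\ge\varphi(\lambda)(f^2-2q^{-m}f).\tag{A.7}$$

*Step 3.* We return to portfolios. Since $\sum_{j=i}^m\pi_j=q^{1-i}$, we have $Q_m(f)=y_1\sum_{j=1}^m\pi_j\mathbf 1\{f\ge\tau_j\}$. By Step 1, $Q_m(F)$ corresponds to
$$z=y_1\sum_{j=1}^m\pi_jh_{T_j},\qquad T_j=S_{k(\tau_j)},$$
and these lists are nested. Put $f=F(t)$ in (A.7) and integrate over $t$. Because $\int_0^1F\le\sigma(w^*)\le D\sigma^2(w^*)$, some value of $\xi$ satisfies
$$2\langle z,w^*\rangle-\sigma^2(z)\ge\varphi(\lambda)(1-2Dq^{-m})\,\sigma^2(w^*)>0.$$
In particular $\langle z,w^*\rangle>0$. The left side is at most $\langle z,w^*\rangle^2/\sigma^2(z)$. Lemma A.1(iii) now gives (i). It also gives (3.3), which is trivial when $2Dq^{-m}\ge1$.

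*Step 4.* For $D=1$, a one-stock market gives (ii). For $D>1$, take $0<L'<L$. In $B(p,L')$, a combination of $m$ GMV portfolios holds at most $m$ stocks. By Lemma A.4, its squared Sharpe ratio is at most $\theta_+^2N_m(L')/N_p(L')$. Let $p\to\infty$ and then $L'\uparrow L$, as in the proof of Theorem A.1. This gives (ii).

*Step 5.* For the lower bound in (iii), choose $2m\lambda=\log D+\log\log D$. Since $\tanh$ is increasing, (i) gives, for large $D$ and all $m$,
$$\rho_m(D)^2\ge\varphi\left(\frac{\log D}{2m}\right)\frac{\log D}{\log D+\log\log D}\left(1-\frac2{\log D}\right).$$

For the upper bound, put $H_m=m\tanh(L/(2m))$, which is increasing in real $m>0$. Then $N_m(L)\le\min\{m,1+H_m\}$. If $m\le\sqrt L$, then $H_m\ge m\tanh(\sqrt L/2)$. If $m>\sqrt L$, then $H_m\ge\sqrt L\tanh(\sqrt L/2)$, which tends to infinity. In both cases $N_m(L)\le(1+o(1))H_m$, uniformly in $m$. By (ii) and $L\ge\log D$,
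$$\rho_m(D)^2\le(1+o(1))\,\varphi\left(\frac L{2m}\right)\le(1+o(1))\,\varphi\left(\frac{\log D}{2m}\right).$$
**Q.E.D.**

Next we compare GMV with other weighting rules.

**Theorem A.3.**

*(i) For each $D\ge1$, there is a market with diversification at most $D$ in which every anonymous rule $u$ satisfies*
$$\left(\frac{\theta_+}{\max_SSR(u_S)}\right)^2\ge\rho(D)^{-2}-\frac14.$$

*(ii) With equal weights, the best list always earns at least $\theta_+/D$. For each $D>1$, there is a two-stock market with diversification $D$ in which it earns at most $4\theta_+/D$.*

**Proof of Theorem A.3.**

*Step 1.* Take $\Sigma=I_p$ and $\mu_i=\sqrt i-\sqrt{i-1}$, a variant of the profile in Lev (2015). Permutations within $S$ preserve $\Sigma$, so an anonymous rule assigns equal weights. Since $\sum_{i\in S}\mu_i\le\sqrt{|S|}$, with equality for $S=\{1\}$, the best list has Sharpe ratio one.

Put $t_p=\sum_{i\le p}\mu_i^2$. Then $w^*=\mu/\sqrt p$, $\theta_+^2=t_p$, and the squared diversification is $p/t_p$. From $i\le(\sqrt i+\sqrt{i-1})^2\le4i-2$, we get $t_p\le1+\log p$ and
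$$t_p\ge1+\sum_{i=2}^p\frac1{4i-2}\ge1+\frac14\log\frac{2p+1}3\ge1+\frac14\log\frac{p+1}2.$$
Choose the largest $p$ with $p/t_p\le D^2$. Then $p+1>D^2t_{p+1}\ge D^2t_p$. With $\chi(t)=t-\frac14\log t$, it follows from (3.1) that
$$\chi(t_p)\ge1+\tfrac12\log D-\tfrac14\log2=\chi\big(\rho(D)^{-2}\big)-\tfrac14\log2.$$
On $[1,\infty)$ we have $\chi'\ge3/4$. Hence $t_p\ge\rho(D)^{-2}-\frac13\log2$, which proves (i).

*Step 2.* The stock with the largest mean has Sharpe ratio at least $\mu'w^*/\bar\sigma=\theta_+/D$.

For the upper bound, let $Y$ and $Z$ be uncorrelated with unit variances, $EY=0$ and $EZ=1$. With $\eta=1/D$, take the two returns
$$\eta Z+\sqrt{1-\eta^2}\,Y,\qquad\eta Z-\tfrac12\sqrt{1-\eta^2}\,Y.$$
Every fully invested portfolio has mean $\eta$. Thus $w^*=(1/3,2/3)'$, $\sigma(w^*)=\eta$, $\theta_+=1$ and $\bar\sigma=1$. The three equally weighted portfolios have loadings $1$, $-1/2$ and $1/4$ on $\sqrt{1-\eta^2}\,Y$. Each has volatility at least $1/4$, and hence Sharpe ratio at most $4\eta$. **Q.E.D.**

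The last two results extend the one-list bound to signed lists and to estimated weights.

**Corollary A.1.** *In every market, $\max_\varepsilon SR(h_\varepsilon)\ge\rho(D_\pm)\theta$. For each value $D_\pm>2$, there is a market with $\mu\ge0$ in which $\max_SSR(h_S)=2\theta/D_\pm$.*

**Proof of Corollary A.1.** Let $J$ be a diagonal matrix with entries $\pm1$ such that $J\Sigma^{-1}\mu\ge0$. In the market $(J\mu,J\Sigma J)$, the unconstrained optimum $J\Sigma^{-1}\mu$ is long-only and has positive mean. This market therefore satisfies Assumption A.1, with $\theta_+=\theta$ and diversification $D_\pm$. Its GMV portfolio on $S$ is $Jh_\varepsilon$, where $\varepsilon_i=J_{ii}$ on $S$ and $\varepsilon_i=0$ elsewhere. Theorem A.1 gives the first claim.

For the second claim, take $0<v<1$ and
$$\Sigma=\begin{pmatrix}v&v\\v&1\end{pmatrix},\qquad\mu=\begin{pmatrix}0\\1\end{pmatrix}.$$
Every $h_S$ holds one stock, so $\max_SSR(h_S)=1$. Also $\Sigma^{-1}\mu=(-1,1)'/(1-v)$. Thus $\theta=(1-v)^{-1/2}$ and $D_\pm=2\theta$. **Q.E.D.**

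**Corollary A.2.** *Let $\hat\Sigma$ be positive semidefinite, and put $\delta=\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|$. For each list $S$, let $\hat g_S$ be any minimizer of $x'\hat\Sigma x$ over $\Delta_S$. Then the true Sharpe ratios satisfy*
$$\max_SSR(\hat g_S)\ge\rho(D)\left(1-\frac{\delta}{\sigma^2(w^*)}\right)\theta_+.$$

**Remark.** The bound is deterministic, and the best list may depend on $\hat\Sigma$. For the sample covariance of $n$ independent Gaussian observations with $p\ge2$ and $\log p=o(n)$, the standard rate is $\delta=O_p(\bar\sigma^2\sqrt{\log p/n})$. The guarantee is then $(1-o_p(1))\rho(D)\theta_+$ whenever $D^4\log p=o(n)$.

**Proof of Corollary A.2.** Apply Lemma A.2 with $u=\hat g$ and $w=w^*$. Write $u_k=\hat g_{S_k}$, with true variance $v_k$. Each $u_k$ is long-only, so $v_k\le\bar\sigma^2$. For all $x,z\in\Delta_{\mathcal U}$, we have $|x'(\hat\Sigma-\Sigma)z|\le\delta$. For $j\le k$, the first-order condition of Lemma A.1(ii), applied to $\hat\Sigma$, gives
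$$\langle u_j,u_k\rangle\ge u_j'\hat\Sigma u_k-\delta\ge u_j'\hat\Sigma u_j-\delta\ge v_j-2\delta\ge\min(v_j,v_k)-2\delta.$$
Lemma A.3 and Lemma A.1(iii) complete the proof. **Q.E.D.**
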